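# A short bijective count of the nonzeros in stochastic Galerkin matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the theorem of Dexter, Webster and Zhang on the sparsity of stochastic Galerkin matrices, for total degree index sets and products of even weight functions. One linear change of indices parameterizes all entries allowed by parity and orthogonality, and the counting formula and its bounds can then be read off. We obtain the upper bounds, slightly sharpened, for all even weights. The formula was also stated as an equality for all even weights, and we show by example that this is false. It is exact at all orders precisely when no allowed univariate triple product vanishes, a condition that we verify for the uniform, Gaussian and Gegenbauer ($\lambda>0$) weights. Under this condition and for a fixed number of parameters, we also find the exact order of the total number of nonzeros.

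## 1. Introduction

The stochastic Galerkin (SG) method reduces an elliptic PDE with a random coefficient to one coupled linear system. If the coefficient is expanded in orthonormal polynomials of the parameters, the system matrix is a sum of Kronecker products $\mathbf G_{\mathbf r}\otimes\mathbf A_{\mathbf r}$. Here $\mathbf A_{\mathbf r}$ is a finite element stiffness matrix, and $\mathbf G_{\mathbf r}$ contains integrals of products of three basis polynomials. The cost of applying this sum term by term is governed by the number of nonzeros, $\operatorname{nnz}(\mathbf G_{\mathbf r})$.

Ernst and Ullmann [4] studied this number for $|\mathbf r|=1$ and for a single parameter. Dexter, Webster and Zhang [3, Theorem 4.1] gave a formula and upper bounds for arbitrary $\mathbf r$, and based their cost estimates for non-affine coefficients on them. Their proof lists the possible index differences in each coordinate according to parity, assigns a starting point to each, evaluates an $N$-fold nested sum, and accounts for symmetry. Two further comparisons give the bounds. In related work on Legendre and Hermite bases, Hakula and Leinonen [5] sort the nonzeros of the monomial moment matrices by index differences in order to assemble them efficiently.

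The purpose of this note is to replace the counting argument of [3] by the substitution

$$
\mathbf p=\mathbf m+\mathbf s,\qquad \mathbf q=\mathbf m+\mathbf t,\qquad \mathbf r=\mathbf s+\mathbf t. \tag{1}
$$

The substitution itself is classical. It is the Ravi substitution for the sides of a triangle, and the same three quantities appear in the linearization formulas for Hermite and ultraspherical polynomials [1, §6.8], [6, §18.18(v)]. Our contribution is to use it for the count. It removes all parity and triangle conditions, and leaves a single bound on $|\mathbf m|$. The count then needs no induction and no binomial summation.

One assertion of [3, Theorem 4.1] cannot be proved as stated. Its proof takes the parity and triangle conditions to be sufficient for a triple product to be nonzero, whereas for a general even weight they are only necessary. The equality claimed there fails, for instance, for the density $|y|$ on $[-1,1]$. We prove the equality for exactly those even weights for which it holds at all orders, and we prove every other assertion of the theorem for all even weights.

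The note is organized as follows. In §2 we define the SG matrices. In §3 we state and prove the theorem, give the counterexample, and estimate the total number of nonzeros. The Appendix proves the classical nonvanishing property of the standard weights, which is independent of the count.

## 2. Problem setting

Let $\varrho(\mathbf y)=\prod_{i=1}^N\varrho_i(y_i)$, where each $\varrho_i$ is an even probability density with finite moments of all orders. We write $\langle\cdot\rangle$ for the integral against the relevant density. Let $\psi_0,\psi_1,\dots$ be the orthonormal polynomials of $\varrho_i$ with positive leading coefficients (we suppress their dependence on $i$), and put $\Psi_{\mathbf p}(\mathbf y)=\prod_i\psi_{p_i}(y_i)$.

All multi-indices lie in $\mathbb N_0^N$. We write $|\mathbf p|=\sum_ip_i$, and $\mathbf s\le\mathbf r$ is meant componentwise. The total degree set $\Lambda_k=\{\mathbf p:|\mathbf p|\le k\}$ has cardinality

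$$
M_k=\binom{N+k}{N}\quad(k\ge0),\qquad M_k=0\quad(k<0).
$$

For $j\geq 0$, exactly $h_j=\binom{N-1+j}{N-1}$ multi-indices have degree $j$.

If the solution is approximated to order $p$ and the coefficient to order $r$, the SG system matrix is $\mathbf K_r=\sum_{\mathbf r\in\Lambda_r}\mathbf G_{\mathbf r}\otimes\mathbf A_{\mathbf r}$, where

$$
[\mathbf G_{\mathbf r}]_{\mathbf p,\mathbf q}=\langle\Psi_{\mathbf p}\Psi_{\mathbf q}\Psi_{\mathbf r}\rangle=\prod_{i=1}^N\langle\psi_{p_i}\psi_{q_i}\psi_{r_i}\rangle,\qquad \mathbf p,\mathbf q\in\Lambda_p. \tag{2}
$$

The cost model of [3] charges one finite element matrix-vector product for each of the

$$
\mathcal M(p,r)=\sum_{\mathbf r\in\Lambda_r}\operatorname{nnz}(\mathbf G_{\mathbf r})
$$

nonzero entries.

Call $(a,b,c)\in\mathbb N_0^3$ *admissible* if $a+b+c$ is even and none of the three numbers exceeds the sum of the other two. A triple of multi-indices is admissible if it is admissible in every coordinate. Then

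$$
\langle\psi_a\psi_b\psi_c\rangle=0\quad\text{unless }(a,b,c)\text{ is admissible}. \tag{3}
$$

Indeed, the integrand is odd if $a+b+c$ is odd, and $\psi_c$ is orthogonal to $\psi_a\psi_b$ if $c>a+b$.

We call an even weight *nondegenerate* if $\langle\psi_a\psi_b\psi_c\rangle\neq0$ for every admissible triple. The Gaussian weight and the Gegenbauer weights proportional to $(1-y^2)^{\lambda-1/2}$ on $(-1,1)$, $\lambda>0$, are nondegenerate. These include the uniform weight ($\lambda=1/2$), which corresponds to the Legendre basis used in [3]. This is classical [6, §18.18(v)], and a proof is given in the Appendix.

## 3. Sparsity of the stochastic Galerkin matrices

As in [3], let $\mathbf S(\mathbf r,\ell)=\{\mathbf s:\mathbf s\le\mathbf r,\ |\mathbf s|=\ell\}$ and

$$
c(\mathbf r,\ell)=\begin{cases}\#\mathbf S(\mathbf r,\ell),&\ell=|\mathbf r|/2,\\ 2\,\#\mathbf S(\mathbf r,\ell),&\text{otherwise.}\end{cases}
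$$

Expanding $\prod_{i=1}^N(1+z+\dots+z^{r_i})=\sum_{\mathbf s\le\mathbf r}z^{|\mathbf s|}$ shows that $\#\mathbf S(\mathbf r,\ell)$ is the coefficient of $z^\ell$ in this product.

**Theorem 3.1.** *Let $\varrho_1,\dots,\varrho_N$ be even, let $p,r\in\mathbb N_0$, and let $\mathbf r\in\Lambda_r$. Then*

$$
\operatorname{nnz}(\mathbf G_{\mathbf r})\le\sum_{\ell=\lceil|\mathbf r|/2\rceil}^{|\mathbf r|}c(\mathbf r,\ell)\,M_{p-\ell}, \tag{4}
$$

*with equality if every $\varrho_i$ is nondegenerate. If some $\varrho_i$ is degenerate, then (4) is strict for some $p$ and $\mathbf r$ with $|\mathbf r|\le2p$. Moreover, for all even weights,*

$$
\operatorname{nnz}(\mathbf G_{\mathbf r})\le\min\big\{2^{|\mathbf r|},\,2M_{\lfloor|\mathbf r|/2\rfloor}\big\}\,M_{p-\lceil|\mathbf r|/2\rceil}, \tag{5}
$$

$$
\mathcal M(p,r)\le\sum_{j=0}^r\min\big\{2^{j},\,2M_{\lfloor j/2\rfloor}\big\}\,h_j\,M_{p-\lceil j/2\rceil}. \tag{6}
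$$

The right side of (4) is the formula of [3, Theorem 4.1]. The two bounds stated there are (5) and (6) with $\min\{2^j,2M_{\lfloor j/2\rfloor}\}$ replaced by $2\min\{2^j,M_{\lceil j/2\rceil}\}$, which is at least as large. They therefore follow from Theorem 3.1.

**Proof.** The solution of (1) is

$$
\mathbf m=\tfrac12(\mathbf p+\mathbf q-\mathbf r),\qquad \mathbf s=\tfrac12(\mathbf p+\mathbf r-\mathbf q),\qquad \mathbf t=\tfrac12(\mathbf q+\mathbf r-\mathbf p),
$$

and $(\mathbf p,\mathbf q,\mathbf r)$ is admissible exactly when these three vectors lie in $\mathbb N_0^N$. For fixed $\mathbf r$, an admissible pair $(\mathbf p,\mathbf q)$ thus amounts to a choice of $\mathbf s\le\mathbf r$, which determines $\mathbf t=\mathbf r-\mathbf s$, and a free choice of $\mathbf m$. Both $\mathbf p$ and $\mathbf q$ lie in $\Lambda_p$ if and only if $|\mathbf m|\le p-\max\{|\mathbf s|,|\mathbf t|\}$. So the number of admissible positions in $\mathbf G_{\mathbf r}$ is

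$$
\sum_{\mathbf s+\mathbf t=\mathbf r}M_{p-\max\{|\mathbf s|,|\mathbf t|\}}. \tag{7}
$$

The maximum ranges from $\lceil|\mathbf r|/2\rceil$ to $|\mathbf r|$. It equals a given $\ell$ in this range when $\mathbf s$ or $\mathbf t$ lies in $\mathbf S(\mathbf r,\ell)$. These two possibilities coincide if $\ell=|\mathbf r|/2$ and exclude each other otherwise. Hence the value $\ell$ occurs $c(\mathbf r,\ell)$ times, and (7) is the right side of (4).

By (2) and (3), every nonzero entry is in an admissible position. For nondegenerate weights, every admissible position holds a nonzero entry. This proves (4) and the case of equality. If instead the triple product for $\varrho_i$ vanishes at an admissible $(a,b,c)$, take $p=\max\{a,b\}$ and $\mathbf r=c\,\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector. Then $|\mathbf r|\le 2p$, and the admissible position $(a\,\mathbf e_i,b\,\mathbf e_i)$ holds a zero.

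Finally, each term of (7) is at most $M_{p-\lceil|\mathbf r|/2\rceil}$. The number of terms is $\prod_i(r_i+1)\le2^{|\mathbf r|}$. It is also at most $2M_{\lfloor|\mathbf r|/2\rfloor}$, since one of $\mathbf s,\mathbf t$ lies in $\Lambda_{\lfloor|\mathbf r|/2\rfloor}$ and determines the other. This gives (5), and summing over $\mathbf r\in\Lambda_r$ gives (6). ∎

Degenerate even weights exist, so the hypothesis for equality cannot be dropped.

**Example 3.2** (A degenerate even weight). Let $N=1$ and $\varrho(y)=|y|$ on $[-1,1]$, and take $p=\mathbf r=2$. The right side of (4) is $4$, corresponding to the positions $(0,2)$, $(2,0)$, $(1,1)$ and $(2,2)$. Under this density $y^2$ is uniformly distributed on $[0,1]$, so $\psi_2(y)=\sqrt{12}\,(y^2-\tfrac12)$ and

$$
[\mathbf G_2]_{2,2}=12^{3/2}\int_0^1\big(z-\tfrac12\big)^3\,dz=0.
$$

Thus $\operatorname{nnz}(\mathbf G_2)<4$. The cost estimates of [3, §4.2] use the count only as an upper bound, so this correction does not affect them.

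If $\mathbf r$ is allowed to vary, the same substitution gives the total count directly.

**Corollary 3.3.** *For all even weights and all $p,r\in\mathbb N_0$,*

$$
\mathcal M(p,r)\le\sum_{j,k\ge0,\ j+k\le r}h_jh_k\,M_{p-\max\{j,k\}}\le\binom{2N+r}{r}M_p. \tag{8}
$$

*If every $\varrho_i$ is nondegenerate, the first inequality is an equality. If in addition $r\le2p$, then*

$$
\frac{(p+1)^N(r+1)^{2N}}{32^N(N!)^3}\le\mathcal M(p,r)\le(p+1)^N(r+1)^{2N}. \tag{9}
$$

**Proof.** Sum (7) over $\mathbf r\in\Lambda_r$ and group the terms by $j=|\mathbf s|$ and $k=|\mathbf t|$. This gives the first inequality in (8) and its case of equality. The second holds because $(\mathbf s,\mathbf t)$ ranges over the total degree set of order $r$ in $2N$ variables.

If $r\le2p$, then all $\mathbf s,\mathbf t\in\Lambda_{\lfloor r/4\rfloor}$ and $\mathbf m\in\Lambda_{\lceil p/2\rceil}$ give $\mathbf p,\mathbf q\in\Lambda_p$ and $\mathbf r\in\Lambda_r$ in (1). For nondegenerate weights it follows that $\mathcal M(p,r)\ge M_{\lfloor r/4\rfloor}^2M_{\lceil p/2\rceil}$. Now (9) follows from

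$$
\frac{(k+1)^n}{n!}\le\binom{n+k}{n}\le(k+1)^n,\qquad \lfloor r/4\rfloor+1\ge\frac{r+1}4,\qquad \lceil p/2\rceil+1\ge\frac{p+1}2. \qquad ∎
$$

**Remark 3.4** (Sharpness). For fixed $N$, nondegenerate weights and $r\le 2p$, estimate (9) shows that the order $M_pM_rM_{\lceil r/2\rceil}$ obtained in [3] as an upper bound for $\mathcal M(p,r)$ is attained. In particular, $\mathcal M(p,2p)$ is of order $M_p^3$. This concerns the term-by-term cost model of §2, and is not a lower bound for other ways of applying $\mathbf K_r$.

## 4. Conclusions

In the variables (1), the admissible positions of $\mathbf G_{\mathbf r}$ form a disjoint union of total degree sets, one for each splitting $\mathbf r=\mathbf s+\mathbf t$. Adding their sizes gives the formula of [3], and multiplying their number by the largest size gives the bounds. The bounds hold for all even weights, and the formula is exact at all orders precisely for the nondegenerate ones.

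## Appendix

We verify that the Gaussian and Gegenbauer ($\lambda>0$) weights are nondegenerate. The proof of Theorem 3.1 does not use this, and [3] takes it for granted. We include it so that the exact count for these weights rests only on their three-term recurrences. The criterion and the method are those of Szwarc [7] (see also [2]), with one inequality made strict.

**Lemma A.1.** *Let $Q_n$ be positive multiples of the orthonormal polynomials of an even weight, and write*

$$
yQ_n=\alpha_{n+1}Q_{n+1}+\gamma_{n-1}Q_{n-1},\qquad Q_{-1}=0,\quad\alpha_0=0.
$$

*Suppose that $\alpha_n$ and $\alpha_n+\gamma_n$ are nondecreasing and that $\alpha_n<\gamma_n$ for all $n\ge0$. Then $\langle Q_aQ_bQ_c\rangle>0$ for every admissible $(a,b,c)$.*

**Proof.** Comparing leading coefficients shows that $\alpha_n>0$ for $n\ge1$. Fix $c$ and put $u(i,j)=\langle Q_iQ_jQ_c\rangle$. By symmetry assume $a\ge b$, and use induction on $b$.

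If $c=a+b$, which is forced when $b=0$, then $Q_aQ_b$ is a positive multiple of $Q_c$ plus terms of lower degree. Hence $u(a,b)>0$.

Otherwise $(a-1,b-1,c)$ is admissible. The induction hypothesis and (3) give $u(a-1,b-1)>0$, and $u(i,j)\ge0$ whenever $j<b$ and $i\ge j$. Expanding $\langle yQ_iQ_jQ_c\rangle$ in two ways, we get

$$
\alpha_{j+1}u(i,j+1)+\gamma_{j-1}u(i,j-1)=\alpha_{i+1}u(i+1,j)+\gamma_{i-1}u(i-1,j).
$$

Let $I_k=\{a-k,a-k+2,\dots,a+k\}$, and sum this identity over $0\le j<b$ and $i\in I_{b-1-j}$. Collecting terms yields

$$
\alpha_b\,u(a,b)=\sum_{j=0}^{b-1}\sum_{i\in I_{b-j}}w_{ij}\,u(i,j),\qquad
w_{ij}=\begin{cases}\gamma_i-\alpha_j,&i=\min I_{b-j},\\ \alpha_i-\alpha_j,&i=\max I_{b-j},\\ (\alpha_i+\gamma_i)-(\alpha_j+\gamma_j),&\text{otherwise.}\end{cases}
$$

In every term $i\ge a-b+j\ge j$, so $w_{ij}\ge0$ and $u(i,j)\ge0$. The term $(\gamma_{a-1}-\alpha_{b-1})\,u(a-1,b-1)$ is positive. Hence $u(a,b)>0$. ∎

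For the standard Gaussian weight, take $Q_n=\psi_n$. Then $\alpha_n=\sqrt n$ and $\gamma_n=\sqrt{n+1}$.

For the Gegenbauer weight with $\lambda>0$, take $Q_n=(n+\lambda)C_n^{\lambda}$. The recurrence

$$
2(n+\lambda)\,y\,C_n^\lambda=(n+1)C_{n+1}^\lambda+(n+2\lambda-1)C_{n-1}^\lambda
$$

gives $\alpha_n=n/(2n+2\lambda)<\tfrac12$ and $\gamma_n=1-\alpha_n$.

In both cases the hypotheses of Lemma A.1 hold, so these weights are nondegenerate.
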